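# Contraction Fixed Points under Relative Error: A Logarithmic Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to find the fixed point of a $\gamma$-contraction in an arbitrary norm when every evaluation may be wrong by a fraction $\alpha$ of the current residual. Let $H=1/(1-\gamma)$. Plain iteration requires $\alpha\lesssim 1/H$. We show that the largest error that can be tolerated with a dimension-free number of queries is $\Theta(1/\log H)$. Below this level, averaging past evaluations at dyadic lags converges linearly in every norm, and for $\alpha=O(1/\log^2H)$ it keeps the optimal order of convergence. Above this level, there are problems on which every randomized algorithm needs a number of queries linear in the dimension just to improve on its starting point. The sup norm, which covers Bellman operators of discounted MDPs, is easier: there every $\alpha<1$ can be tolerated. Our upper bound combines the self-bounding argument for gap-adjusted misspecified bandits with a doubling inequality for the trajectory.

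## 1 Introduction

Solving a contractive fixed-point equation is a basic step in many learning methods, including value iteration (Bertsekas and Tsitsiklis, 1996), distributional reinforcement learning (Bellemare et al., 2017) and learning in mean-field games (Guo et al., 2019). The norm in which the map contracts comes with the application, and it is often not Euclidean.

Concretely, a learner faces an unknown $\gamma$-contraction $T$ of a convex set. It chooses points $x_0,x_1,\dots$ and receives approximations $y_k\approx Tx_k$. Its progress is measured by the *residual*
$$r(x)=\|x-Tx\|.$$

Evaluations are rarely exact, since they come from sampling, compression or an inner solver that stops early. It is natural to demand precision only in proportion to the residual, so that $\|y_k-Tx_k\|\le\alpha\, r(x_k)$. However, the usual iteration $x_{k+1}=y_k$ can then diverge once $\alpha>(1-\gamma)/(1+\gamma)$. How much relative error can the best algorithm tolerate? To our knowledge, this question was open for general norms.

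We approach it through an idea of Liu, Yin and Wang (2023). They considered linear bandits whose model error is proportional to the suboptimality gap, and bounded the effect of that error by the regret itself. In our setting their argument gives a design rule:

> If a method amplifies errors by at most a factor $\Phi$ at *every point it queries*, then relative errors of size $1/(2\Phi)$ cannot destabilize it.

The task is therefore to make $\Phi$ small along the whole trajectory.

**Contributions.**

- We give a method with $\Phi=O(\log H)$ in every norm. For $\alpha\le c/\log H$ it needs $O(H^{1+O(\alpha\log H)})$ queries per digit of accuracy. This is $O(H)$ when $\alpha=O(1/\log^2H)$.
- We prove that for $\alpha\ge16/\log_2H$ no dimension-free guarantee exists, even for randomized algorithms that know the norm and the domain. The threshold is thus $\Theta(1/\log H)$.
- For contractions of $(\mathbb R^d,\|\cdot\|_\infty)$, we show that $O(H/(1-\alpha))$ queries per digit suffice for every $\alpha<1$.

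**Technical novelty.** Without an inner product, we can use only the triangle inequality and the Lipschitz bound. We place averaging weights at lags $1,2,4,\dots$, so that two differences of lag $h$ telescope into one difference of lag $2h$. Each of the $O(\log H)$ scales then contributes a constant to $\Phi$. Our hard instance forces a constant contribution from each scale.

## 2 Related Work

Most analyses of inexact fixed-point iteration use an absolute error bound.

**Definition 1 (Uniform error).** An answer $y$ at $x$ has uniform error $\Delta$ if $\|y-Tx\|\le\Delta$.

Under this model, approximate value iteration has an error floor of order $H\Delta$ (Bertsekas and Tsitsiklis, 1996). Bravo, Cominetti and Pavez-Signé (2019) analyzed the inexact Krasnosel'skii–Mann iteration in Banach spaces. In their bound, with constant step size, an error made $i$ steps ago has weight of order $i^{-1/2}$, so persistent errors are still amplified polynomially. Bravo and Contreras (2024) studied stochastic errors, which we revisit in Appendix B.

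Relative errors go back to Polyak (1987). The level $(1-\gamma)/(1+\gamma)$ also appears in the analysis of inexact policy iteration (Gargiani et al., 2023). Recent work on this model is Euclidean (Gannot, 2022; Kornilov et al., 2023). Closest to us, Vasin et al. (2025) asked how much relative error first-order methods withstand. They showed that extragradient tolerates $\alpha\lesssim\kappa^{-1/2}$ on strongly monotone equations with condition number $\kappa$, which gives $\alpha\lesssim H^{-1/2}$ for Euclidean contractions. Vasin and Gasnikov (2026) showed that errors of order $1/\log\kappa$ slow down linear-span methods for strongly convex minimization. Our lower bound concerns the loss of any dimension-free rate and needs no span condition.

Gap-adjusted misspecification and the self-bounding induction that we use are due to Liu, Yin and Wang (2023). Their tolerance decreases with the logarithm of the time horizon, a restriction later removed for bandits (H. Liu et al., 2024; C. Liu et al., 2025). In our problem a logarithm turns out to be necessary.

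Several other ingredients have precedents.

- Our method is a Mann (1953) iteration. Recursive bounds on distances between Mann iterates were developed by Cominetti et al. (2014) and Bravo and Cominetti (2018).
- Dungey (2011) showed that heavy-tailed averages of powers regularize *linear* operators.
- Our doubling step is related to Mineka's (1973) coupling of random walks and to Marchaud's (1927) inequality.
- Our hard instance reveals coordinates one at a time (Nemirovski and Yudin, 1983; Carmon et al., 2020). Its use of clipping is inspired by Goebel's (1973) Lipschitz maps with positive minimal displacement.
- Our sup-norm method resembles $\epsilon$-scaling (Bertsekas, 1988). Signs of the residual also drive the algorithm of Chen et al. (2024), whose query count depends on the dimension.

## 3 Preliminaries

### 3.1 Notations

Write $[D]=\{1,\dots,D\}$, $H=1/(1-\gamma)$ and $L=\lceil\log_{4/3}H\rceil$. The fixed point of $T$ is $x_*$, and $r_k=r(x_k)$.

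### 3.2 Problem Setup

The learner knows a Banach space $X$, a closed convex set $C\subseteq X$, a point $x_0\in C$ and the factor $\gamma$. It accesses a $\gamma$-contraction $T:C\to C$ through the following oracle.

**Definition 2 ($(\alpha,\Delta)$-oracle).** Given $x\in C$, the oracle returns some $y\in C$ with
$$\|y-Tx\|\le\alpha\,r(x)+\Delta .$$
The answer may be adversarial and may depend on the history.

Our main case is $\Delta=0$. If an answer falls outside $C$, replacing it by a nearest point of $C$, when one exists, at most doubles its error.

**Proposition 3.** For every $x\in C$,
$$(1-\gamma)\|x-x_*\|\le r(x)\le(1+\gamma)\|x-x_*\|.$$
The iteration $x_{k+1}=y_k$ converges to $x_*$ for all contractions and all $(\alpha,0)$-oracles if and only if $\alpha<(1-\gamma)/(1+\gamma)$.

The proof is in Appendix A.

**Definition 4 (Threshold).** A level $\alpha$ is *tolerable* at horizon $H$ if for every $\varepsilon>0$ there is a number $N=N(\alpha,H,\varepsilon)$ with the following property. For every $(X,C,x_0)$, some randomized algorithm makes at most $N$ queries and, for every $T$ and every $(\alpha,0)$-oracle, outputs $\hat x\in C$ satisfying
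$$\|\hat x-x_*\|\le\varepsilon\|x_0-x_*\|$$
with probability at least $2/3$. The supremum of the tolerable levels is $\alpha_*(H)$.

### 3.3 Assumptions

**Assumption 5 (Contraction).** For some $\gamma\in[1/2,1)$ and all $x,x'\in C$, $\|Tx-Tx'\|\le\gamma\|x-x'\|$.

A smaller factor can always be increased to $1/2$. Hence $H\ge2$ and $L\ge3$.

**Assumption 6 (Moderate relative error).** $\alpha\le1/(24L)$.

Theorem 9 shows that Assumption 6 can be relaxed by at most a constant factor.

### 3.4 Dyadic Averaging Algorithm

Fix $\eta\in(0,1/2]$. Let $J$ be the least integer with $((1+\eta)/2)^J\le1/H$, and put
$$b_0=1,\qquad b_j=\eta(1+\eta)^{j-1}\ \ (1\le j\le J),\qquad Z=\sum_{j=0}^J2^{-j}b_j,\qquad \pi_j=\frac{2^{-j}b_j}{Z}.$$

> **Algorithm 1 (Dyadic averaging).**
> Set $y_k=x_0$ for all $k<0$. For $k=0,1,2,\dots$:
> 1. Form $x_k=\sum_{j=0}^J\pi_j\,y_{k-2^j}$.
> 2. Query $x_k$ and store the answer $y_k$.

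All queries lie in $C$ by convexity. Each step combines $O(\log H)$ of the last $2^J$ answers, and the norm is never evaluated. The analysis uses
$$m=(1+\eta)^J,\qquad \lambda=\frac1{4Hm},\qquad \Phi=\frac{6L}{\eta}.$$

## 4 Main Results

We first state the guarantee for Algorithm 1.

**Theorem 7.** Suppose Assumptions 5 and 6 hold, and choose $\eta\in(0,1/2]$ with $\eta\ge12\alpha L$. With any $(\alpha,\Delta)$-oracle, Algorithm 1 satisfies, for all $k\ge0$,
$$r_k\le\frac{6L}{\eta}\left(r_0\exp\Big(-\frac{k}{4He^{\eta L}}\Big)+2\Delta\right).$$

**Remark 8.** Take $\Delta=0$ and $\eta=\max\{12\alpha L,1/L\}$. Then $r_k\le\varepsilon r_0$ once
$$k\ge4H\,e^{1+12\alpha L^2}\log(6L^2/\varepsilon).$$
For $\alpha=O(1/\log^2H)$ and small $\varepsilon$, this is $O(H\log(1/\varepsilon))$. As $\varepsilon\to0$, deterministic methods need that many queries even with exact evaluations in Hilbert space (Park and Ryu, 2022). For $\Delta>0$, the choice $\eta=1/2$ gives a residual floor of $O(\Delta\log H)$.

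*Proof of Theorem 7.* If $r_0=\Delta=0$, every iterate equals $x_*$, so assume otherwise. Put $x_k=x_0$ for $k<0$, and define for all integers $k$
$$e_k=y_k-Tx_k,\qquad w_k=r_0e^{-\lambda k}+2\Delta>0 .$$

We show by induction that $\|e_k\|\le w_k$. For $k<0$ this holds because $\|e_k\|=r_0$. Let $K\ge0$ and suppose it holds for all $k<K$. Lemma 12 gives $r_K\le\Phi w_K$. Since $\alpha\Phi\le1/2$,
$$\|e_K\|\le\alpha r_K+\Delta\le\tfrac12w_K+\Delta\le w_K .$$

Thus $r_k\le\Phi w_k$ for all $k\ge0$. Finally, $m\le e^{\eta L}$ by Lemma 17. ∎

The next theorem shows that the logarithm cannot be removed.

**Theorem 9.** Let $H>2^{16}$ and $N\ge1$. There are a norm on $\mathbb R^d$ with $d=O(NH\log H)$ and a polytope $C$ containing $x_0=0$ with the following property. For every randomized algorithm making at most $N$ queries, there are a $\gamma$-contraction $T:C\to C$ and a deterministic, memoryless oracle such that:

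1. The oracle is both a $(16/\log_2H,\,0)$-oracle and a $(0,1)$-oracle.
2. With probability at least $1/2$, the output $\hat x$ satisfies
$$\|\hat x-x_*\|\ge\|x_0-x_*\|>0\qquad\text{and}\qquad r(\hat x)\ge\tfrac1{16}\log_2H .$$

**Remark 10.** Theorems 7 and 9, with Proposition 3, give for $H>2^{16}$
$$\boxed{\ \frac1{24\lceil\log_{4/3}H\rceil}\ \le\ \alpha_*(H)\ \le\ \frac{16}{\log_2H}\ }$$
After rescaling, they also show that the best dimension-free residual under uniform error $\Delta$ is $\Theta(\Delta\log H)$.

*Proof of Theorem 9.* Section 4.2 constructs one norm and one polytope, together with maps and oracles indexed by a sign vector $\sigma$. Lemma 14 shows that they are valid. Lemma 16 shows that, for uniformly random $\sigma$, the output of any deterministic algorithm is *uninformed* with probability at least $1/2$. By averaging, the same holds for any randomized algorithm and some fixed $\sigma$. Lemma 15 gives both inequalities at uninformed points. ∎

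Particular norms may allow more error. The following result applies to the Bellman operator of any finite discounted MDP.

**Theorem 11.** Let $C=X=(\mathbb R^d,\|\cdot\|_\infty)$ and $\alpha<1$. There is a deterministic algorithm that, with any $(\alpha,0)$-oracle, satisfies
$$r_k\le\frac{1+\alpha}{1-\alpha}\Big(1-\frac{1-\alpha}{2H}\Big)^k r_0 .$$

The proof is in Section 4.3.

### 4.1 Residual Analysis

We keep the notation of the proof of Theorem 7. Throughout this subsection, fix $K\ge0$ and assume
$$\|e_k\|\le w_k\quad\text{for all integers }k<K.\tag{1}$$

The update rule also holds for $k<0$. So for every integer $k$,
$$x_k=\sum_{j=0}^J\pi_j\,Tx_{k-2^j}+\xi_k,\qquad \xi_k:=\sum_{j=0}^J\pi_j\,e_{k-2^j}.\tag{2}$$
We have $w_{k-h}\le e^{\lambda h}w_k$ for $h\ge0$. Hence (1) and Lemma 17(d) give, for $k\le K$ and $0\le h\le2^J$,
$$\|\xi_k\|\le\tfrac54w_k,\qquad\|\xi_k-\xi_{k-h}\|\le\tfrac54(1+e^{1/2})w_k\le4w_k .\tag{3}$$

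For $0\le i\le J$, measure the movement at scale $2^i$ by
$$\omega_i=\max_{k\le K}\frac{\|x_k-x_{k-2^i}\|}{w_k}.$$
This is finite because the numerator vanishes for $k\le0$.

**Lemma 12 (Error amplification).** Under (1), $r_K\le\Phi w_K$.

*Proof.* Subtract $Tx_K$ from (2). Contraction and (3) give
$$r_K\le\Big(\sum_{j=0}^J\pi_j\gamma\omega_j+\tfrac54\Big)w_K .$$

Put $v_i=\gamma\omega_i/2^i$. By Lemma 13 and the inequality $Hm\le2^J$,
$$v_J\le\frac8m,\qquad v_i\le v_{i+1}+\frac{4Z}{b_{i+1}}\quad(i<J).$$
Unroll this recursion and exchange the order of summation. Using $Z\ge1$ and Lemma 17(b),
$$\sum_{j=0}^J\pi_j\gamma\omega_j=\sum_{j=0}^J\frac{b_j}{Z}v_j\le\frac mZ\cdot\frac8m+4\sum_{i=1}^J\frac{\sum_{j<i}b_j}{b_i}\le8+\frac{4J}\eta .$$
Since $J\le L$ and $L/\eta\ge6$, we have $8+\frac54+4J/\eta\le6L/\eta$. ∎

The proof relied on the following comparison between consecutive scales.

**Lemma 13 (Doubling inequality).** Under (1), $\omega_J\le8H$, and for $0\le i<J$,
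$$\gamma\omega_i\le\tfrac12\gamma\omega_{i+1}+\frac2{\pi_{i+1}} .$$

*Proof.* Let $\Gamma=\gamma\sum_j\pi_je^{\lambda2^j}$. By Lemma 17(d),
$$\Gamma\le\Big(1-\frac1H\Big)\Big(1+\frac1{2H}\Big)\le1-\frac1{2H}.$$

Fix $i\le J$ and $k\le K$. Put $h=2^i$ and $U_j=Tx_{k-2^j}-Tx_{k-2^j-h}$. By (2), (3) and contraction,
$$\|x_k-x_{k-h}\|\le\Big\|\sum_j\pi_jU_j\Big\|+4w_k,\qquad\|U_j\|\le\gamma\omega_ie^{\lambda2^j}w_k .\tag{4}$$
For $i=J$ this gives $\omega_J\le\Gamma\omega_J+4$, so $\omega_J\le8H$.

Now let $i<J$. The terms with lags $h$ and $2h$ telescope:
$$U_i+U_{i+1}=Tx_{k-h}-Tx_{k-3h},\qquad\text{so}\qquad\|U_i+U_{i+1}\|\le\gamma\omega_{i+1}e^{\lambda h}w_k .$$
Write
$$\sum_j\pi_jU_j=\pi_{i+1}(U_i+U_{i+1})+\sum_j\pi_j'U_j,$$
where $\pi'_i=\pi_i-\pi_{i+1}$, $\pi'_{i+1}=0$, and $\pi'_j=\pi_j$ otherwise. These weights are nonnegative by Lemma 17(a). With $c=\gamma\pi_{i+1}e^{\lambda h}$,
$$\gamma\sum_j\pi'_je^{\lambda2^j}=\Gamma-c-ce^{\lambda h}\le1-2c .$$

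Substitute into (4), divide by $w_k$ and maximize over $k\le K$:
$$\omega_i\le(1-2c)\,\omega_i+c\,\omega_{i+1}+4 .$$
Thus $\omega_i\le\omega_{i+1}/2+2/c$. Multiply by $\gamma$ and use $c\ge\gamma\pi_{i+1}$. ∎

### 4.2 Hardness Analysis

Set
$$s=\lfloor\log_2H\rfloor-4,\qquad n=2^s\le H/16,\qquad D=\lceil2(N+1)\log_2H\rceil .$$

**The space.** A point is $x=(p_k,z_k)_{k=0}^{n-1}$ with $p_k,z_k\in\mathbb R^D$, so $d=2nD$. Its norm is
$$\|x\|=\sum_{k=0}^{n-1}\max\{\|p_k\|_\infty,\|z_k\|_\infty\}.$$
For $k\ge1$, let $k^\circ=k-2^{\lfloor\log_2k\rfloor}$. The domain is
$$C=\big\{x:\ z_0=0,\ \ \|p_k\|_\infty\le1\ \ (k\ge0),\ \ \|4z_k-p_{k^\circ}\|_\infty\le1\ \ (k\ge1)\big\}.$$
It contains $0$. Every $x\in C$ has $\|z_k\|_\infty\le1/2$ and $\|x\|\le n$.

**The maps.** Let $\operatorname{clip}$ be the projection onto $[0,1/2]$. For $\sigma\in\{\pm1\}^D$ and $p\in\mathbb R^D$, define
$$\psi_\sigma(p)_t=\sigma_t\operatorname{clip}\Big(\min_{u<t}\sigma_up_u\Big),\qquad t\in[D],$$
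where an empty minimum equals $1$. Define $S_\sigma x=(p'_k,z'_k)_k$ by $p_0'=\sigma$, $z_0'=0$ and, for $k\ge1$,
$$p'_k=p_{k-1},\qquad z'_k=\begin{cases}\psi_\sigma(p_{k-1})&\text{if }k\in\{1,2,4,\dots\},\\ z_{k-1}&\text{otherwise.}\end{cases}$$
The contraction is $T=\gamma S_\sigma$.

**The oracle.** Call $x$ *uninformed* if every $p_k$ has a coordinate $t$ with $\sigma_tp_{k,t}\le0$. Let $\tau(x)$ be the least $t\in[D]$ such that every $p_k$ has such a coordinate among its first $t$. If there is no such $t$, let $\tau(x)=D$. In particular, $\tau(x)<D$ implies that $x$ is uninformed.

On query $x$, the oracle computes $S_\sigma x$ and replaces $p'_0$ by $(\sigma_1,\dots,\sigma_{\tau(x)},0,\dots,0)$. It returns $\gamma$ times the result.

**Lemma 14 (Validity).** The map $T$ is a $\gamma$-contraction of $C$, and the oracle satisfies part 1 of Theorem 9. Its answer is determined by $x$ and $(\sigma_1,\dots,\sigma_{\tau(x)})$.

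*Proof.* We first check that $S_\sigma$ maps $C$ into $C$. The constraints on $p'_k$ and $z'_0$ are immediate. If $k$ is a power of two, then $k^\circ=0$ and $\|4\psi_\sigma(p_{k-1})-\sigma\|_\infty\le1$. Otherwise $(k-1)^\circ=k^\circ-1$, so
$$4z'_k-p'_{k^\circ}=4z_{k-1}-p_{(k-1)^\circ},$$
and the constraint is inherited from $x$. Since $0\in C$, the map $T$ also preserves $C$.

The map $\psi_\sigma$ is $1$-Lipschitz in the sup norm. So for $k\ge1$, block $k$ of $S_\sigma x-S_\sigma\tilde x$ has norm at most that of block $k-1$ of $x-\tilde x$. Block $0$ vanishes. Hence $S_\sigma$ is nonexpansive.

For $t>\tau(x)$, we have $\psi_\sigma(p_k)_t=0$ for every $k$. For $t\le\tau(x)$, this entry depends only on $x$ and $\sigma_1,\dots,\sigma_t$. This proves the last claim. It also shows that the answer lies in $C$: the only constraints linking $p'_0$ to some $z'_k$ have $k$ a power of two, and in each modified coordinate both entries are zero.

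If $\tau(x)=D$, the answer is exact. Otherwise its error is $\gamma\le1$ and $x$ is uninformed, so Lemma 15 gives $1\le(16/\log_2H)\,r(x)$. ∎

The next lemma collects a constant amount of residual from each dyadic scale.

**Lemma 15 (Uninformed points).** If $x\in C$ is uninformed, then $r(x)\ge\frac1{16}\log_2H$ and $\|x-x_*\|\ge\|x_*\|>0$.

*Proof.* Fix $h\in\{1,2,4,\dots,n/2\}$. Let $t$ be the first coordinate with $\sigma_tp_{h-1,t}<1/2$, which exists because $x$ is uninformed. By this choice,
$$\sigma_t\psi_\sigma(p_{h-1})_t=\tfrac12 .$$
On the other hand, $(2h-1)^\circ=h-1$, so membership in $C$ gives
$$\sigma_tz_{2h-1,t}\le\frac{1+\sigma_tp_{h-1,t}}4<\frac38 .$$
By the triangle inequality,
$$\|z_h-\psi_\sigma(p_{h-1})\|_\infty+\sum_{k=h+1}^{2h-1}\|z_k-z_{k-1}\|_\infty\ge\tfrac18 .$$

So blocks $h,\dots,2h-1$ contribute at least $1/8$ to $\|x-S_\sigma x\|$. These $s$ ranges are disjoint. Since $s\ge\log_2H-5$ and $\log_2H>16$,
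$$r(x)\ge\frac s8-(1-\gamma)\|S_\sigma x\|\ge\frac s8-\frac1{16}\ge\frac{\log_2H}{16}.$$

The fixed point has $p^*_k=\gamma^{k+1}\sigma$. Also $\gamma^{k+1}\ge1-n/H>1/2\ge\|z_k^*\|_\infty$, so $\|x_*\|=\sum_k\gamma^{k+1}$. Because $x$ is uninformed, $\|p_k-p_k^*\|_\infty\ge\gamma^{k+1}$ for every $k$. Summing over $k$ proves the second claim. ∎

**Lemma 16 (Slow discovery).** For a deterministic algorithm with at most $N$ queries and uniformly random $\sigma$, the output is uninformed with probability at least $1/2$.

*Proof.* Pad the run to exactly $N$ queries and treat the output as query $N+1$. Let $R_i$ be the largest value of $\tau$ among the first $i$ queries, with $R_0=0$. Let $\mathcal F_t$ be generated by $\sigma_1,\dots,\sigma_t$.

For fixed $x$, the event $\{\tau(x)\le t\}$ belongs to $\mathcal F_t$. By induction and Lemma 14, each $R_i$ is a stopping time, and the first $i$ answers and the next query are $\mathcal F_{R_i}$-measurable. Given $\mathcal F_{R_i}$, the signs after position $R_i$ are independent and uniform.

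If $R_{i+1}-R_i>u$, then one of the $n$ vectors $p_k$ in the next query matches all $u$ signs following position $R_i$. This has conditional probability at most $n2^{-u}$. Therefore
$$\mathbb E[R_{i+1}-R_i]\le\sum_{u\ge0}\min\{1,2^{s-u}\}=s+2\le\log_2H .$$
So $\mathbb E R_{N+1}\le D/2$. By Markov's inequality, $\tau(\hat x)\le R_{N+1}<D$ with probability at least $1/2$. ∎

### 4.3 Sup-Norm Analysis

*Proof of Theorem 11.* Set $B_0=\|y_0-x_0\|_\infty/(1-\alpha)$, so that $r_0\le B_0\le\frac{1+\alpha}{1-\alpha}r_0$. With coordinatewise signs, iterate
$$a_k=\tfrac{1-\alpha}2B_k,\qquad x_{k+1}=x_k+a_k\operatorname{sign}(y_k-x_k),\qquad B_{k+1}=B_k-(1-\gamma)a_k .$$

We show by induction that $r_k\le B_k$. Let $u=Tx_k-x_k$ and $g=\operatorname{sign}(y_k-x_k)$, and consider a coordinate $t$.

- If $|u_t|>\alpha B_k$, then $g_t=\operatorname{sign}(u_t)$. Hence $|u_t-a_kg_t|\le\max\{B_k-a_k,a_k\}=B_k-a_k$.
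- Otherwise, $|u_t-a_kg_t|\le\alpha B_k+a_k=B_k-a_k$.

Therefore
$$r_{k+1}\le\|Tx_{k+1}-Tx_k\|_\infty+\|u-a_kg\|_\infty\le\gamma a_k+B_k-a_k=B_{k+1}.\qquad∎$$

Averaging alone cannot achieve this. The norm of Section 4.2 is polyhedral, so that space embeds linearly and isometrically in some $(\mathbb R^{d'},\|\cdot\|_\infty)$. Each coordinate of $T$ extends to all of $\mathbb R^{d'}$ with the same Lipschitz constant (McShane, 1934). A method that only forms convex combinations of $x_0$ and past answers never leaves the image of $C$, so Theorem 9 applies to it.

## 5 Technical Lemmas

**Lemma 17 (Weights).** The parameters of Algorithm 1 satisfy:

- (a) $\pi_0\ge\pi_1\ge\dots\ge\pi_J>0$ and $\sum_j\pi_j=1$.
- (b) $\sum_{j=0}^Jb_j=m$, and $\sum_{j<i}b_j=b_i/\eta$ for $1\le i\le J$.
- (c) $1\le J\le L$, $\ m\le e^{\eta L}$, and $Hm\le2^J\le2Hm$.
- (d) $\lambda2^J\le1/2$ and $\sum_j\pi_je^{\lambda2^j}\le1+\frac1{2H}\le\frac54$.

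*Proof.* (a) We have $\pi_1/\pi_0=\eta/2$, and $\pi_{j+1}/\pi_j=(1+\eta)/2$ for $j\ge1$.

(b) Both identities follow from $\sum_{j\le i}b_j=(1+\eta)^i$.

(c) Since $H>1$ and $(1+\eta)/2\le3/4$, we have $1\le J\le L$, and hence $m\le e^{\eta L}$. The definition of $J$ says that $Hm\le2^J$. Its minimality gives $2^{J-1}<H(1+\eta)^{J-1}\le Hm$.

(d) The first claim follows from (c). Using $e^u\le1+2u$ on $[0,1]$ and $\sum_j\pi_j2^j=m/Z\le m$, we get $\sum_j\pi_je^{\lambda2^j}\le1+2\lambda m=1+\frac1{2H}$. ∎

## 6 Conclusion

We determined, up to a constant factor, how much relative error is compatible with dimension-free computation of contraction fixed points. The answer is $\Theta(1/\log H)$, compared with $\Theta(1/H)$ for plain iteration. Self-bounding reduces the upper bound to controlling error amplification along the trajectory, and both bounds come from counting dyadic scales.

Two finer questions remain. For $1/\log^2H\ll\alpha\lesssim1/\log H$, we do not know whether the exponent $1+O(\alpha\log H)$ is optimal. Also, our lower bound against unrestricted algorithms uses a bounded convex domain. When $C=X$ we have it only for averaging methods, and Theorem 11 shows that other methods can do better in some norms. It would be interesting to characterize those norms.

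## References

- M. Bellemare, W. Dabney, R. Munos. A distributional perspective on reinforcement learning. ICML, 2017.
- D. Bertsekas. The auction algorithm: a distributed relaxation method for the assignment problem. *Ann. Oper. Res.*, 1988.
- D. Bertsekas, J. Tsitsiklis. *Neuro-Dynamic Programming*. 1996.
- M. Bravo, R. Cominetti. Sharp convergence rates for averaged nonexpansive maps. *Israel J. Math.*, 2018.
- M. Bravo, R. Cominetti, M. Pavez-Signé. Rates of convergence for inexact Krasnosel'skii–Mann iterations in Banach spaces. *Math. Program.*, 2019.
- M. Bravo, J. P. Contreras. Stochastic Halpern iteration in normed spaces and applications to reinforcement learning. arXiv, 2024.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- X. Chen, Y. Li, M. Yannakakis. Computing a fixed point of contraction maps in polynomial queries. STOC, 2024.
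- R. Cominetti, J. Soto, J. Vaisman. On the rate of convergence of Krasnosel'skii–Mann iterations and their connection with sums of Bernoullis. *Israel J. Math.*, 2014.
- N. Dungey. Subordinated discrete semigroups of operators. *Trans. AMS*, 2011.
- O. Gannot. A frequency-domain analysis of inexact gradient methods. *Math. Program.*, 2022.
- M. Gargiani, D. Liao-McPherson, A. Zanelli, J. Lygeros. Inexact GMRES policy iteration for large-scale Markov decision processes. IFAC World Congress, 2023.
- K. Goebel. On the minimal displacement of points under Lipschitzian mappings. *Pacific J. Math.*, 1973.
- X. Guo, A. Hu, R. Xu, J. Zhang. Learning mean-field games. NeurIPS, 2019.
- N. Kornilov et al. Intermediate gradient methods with relative inexactness. arXiv:2310.00506, 2023.
- C. Liu, M. Yin, Y.-X. Wang. No-regret linear bandits beyond realizability. UAI, 2023.
- C. Liu et al. No-regret linear bandits under gap-adjusted misspecification. arXiv:2501.05361, 2025.
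- H. Liu, A. Tajdini, A. Wagenmaker, C.-Y. Wei. Corruption-robust linear bandits: minimax optimality and gap-dependent misspecification. NeurIPS, 2024.
- W. R. Mann. Mean value methods in iteration. *Proc. AMS*, 1953.
- A. Marchaud. Sur les dérivées et sur les différences des fonctions de variables réelles. *J. Math. Pures Appl.*, 1927.
- E. McShane. Extension of range of functions. *Bull. AMS*, 1934.
- J. Mineka. A criterion for tail events for sums of independent random variables. *Z. Wahrsch. Verw. Gebiete*, 1973.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. 1983.
- J. Park, E. Ryu. Exact optimal accelerated complexity for fixed-point iterations. ICML, 2022.
- B. Polyak. *Introduction to Optimization*. 1987.
- A. Vasin et al. On solving minimization and min-max problems by first-order methods with relative error in gradients. arXiv:2503.06628, 2025.
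- A. Vasin, A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.

## Appendix A: Proof of Proposition 3

The residual bounds follow from $\|Tx-x_*\|\le\gamma\|x-x_*\|$ and the triangle inequality.

If $y$ is an answer at $x$, then
$$r(y)\le\|y-Tx\|+\gamma\|x-y\|\le q\,r(x),\qquad q:=\gamma+\alpha(1+\gamma).$$
We have $q<1$ exactly when $\alpha<(1-\gamma)/(1+\gamma)$. Conversely, for $Tx=-\gamma x$ on $\mathbb R$, the answer $y=-qx$ is valid. So the iteration need not converge when $q\ge1$. ∎

## Appendix B: Stochastic Evaluations

For nonexpansive maps in finite-dimensional normed spaces with bounded-variance noise, Bravo and Contreras (2024) reach expected residual $\varepsilon$ with $\tilde O(\varepsilon^{-5})$ samples. They also prove an $\Omega(\varepsilon^{-3})$ lower bound for a class that includes averaged iterations. The additive part of Theorem 7 gives the exponent $3$.

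**Corollary 18.** Let $S:C\to C$ be nonexpansive, with a fixed point within distance $R$ of $x_0$. Suppose that the average of $b$ fresh samples at any $x\in C$ lies in $C$ and has expected distance at most $V/\sqrt b$ from $Sx$. For $0<\varepsilon\le R$, one can find $\hat x$ with $\mathbb E\|\hat x-S\hat x\|\le\varepsilon$ using $\tilde O(R/\varepsilon+RV^2/\varepsilon^3)$ samples.

*Proof.* The proofs of Theorem 7 and Lemmas 12 and 13 use only the triangle inequality, the Lipschitz bound and deterministic weights. They therefore remain valid with every norm replaced by its expectation.

Take $H=8R/\varepsilon$ and $Tx=(1-\gamma)x_0+\gamma Sx$. Let $\bar x$ be the given fixed point of $S$. Then $\|x_*-\bar x\|\le(1-\gamma)R+\gamma\|x_*-\bar x\|$, so $\|x_*-x_0\|\le2R$. Also $r_0\le2R$. The identity
$$\gamma(x-Sx)=(x-Tx)-(1-\gamma)(x-x_0)$$
and Proposition 3 give
$$\|x-Sx\|\le4r(x)+4R/H=4r(x)+\varepsilon/2 .$$

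Run Algorithm 1 with $\alpha=0$, $\eta=1/L$ and $\Delta=\varepsilon/(192L^2)$, using batches of size $\max\{1,\lceil V^2/\Delta^2\rceil\}$. Theorem 7 gives $\mathbb E\,r_k\le\varepsilon/8$ after $k=O(H\log H)$ steps. ∎
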